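\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\newcommand{\br}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\begin{document}

\title{Sharp Limits on Practical Synchronization of Heterogeneous Discrete-Time Oscillators by Linear Diffusive Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study leader-following networks of discrete-time agents that are perturbations of one controllable system with an orthogonal state matrix. All followers run the same linear protocol on relative states, with a shared clock. The graph is fixed, and is known only through a truncated cone containing the numerical range of its Laplacian, with scale ratio $\kappa$ and half-angle $\theta<\pi/2$. We determine the smallest worst-case Input-to-State Stability (ISS) gain in a weighted mean-square norm, and the largest tolerable constant heterogeneity, up to factors depending only on the nominal agent and $\theta$. The two quantities have reciprocal orders. With a constant feedback matrix, the optimal ISS gain has order $\kappa$. With time-varying coefficients and a memory of $\tau$ samples, it has order $\kappa^{2/3}\tau^{-1/3}$ for $\theta=0$, the case containing undirected graphs, until it saturates at $\sqrt\kappa$. We obtain the corresponding exponents for every $\theta$. In particular, a periodic feedback matrix with no memory lowers the discrete-time accuracy floor by a power of $\kappa$, and bounded memory does not improve the exponent further. On a path of $N$ agents, the optimal memoryless ISS gain drops from order $N^2$ to order $N^{4/3}$.
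\end{abstract}

\section{Introduction}

Agents with different dynamics cannot synchronize exactly unless they share an internal model \cite{wieland}. Without such a model, one asks for \emph{practical synchronization}, that is, for an error which is small compared with the common motion. In continuous time (CT), the standard tool is strong coupling: under suitable structural conditions, the error tends to zero as the coupling gain grows \cite{montenbruck,panteley}. In discrete time (DT), a large constant gain destabilizes the network.

Ardelean, Casadei and Frasca \cite{acf} recently treated both time domains as an Input-to-State Stability (ISS) problem, and designed a common static gain through matrix inequalities of fixed size. Their motivation for static coupling is the cost of dynamic compensators. They argued from the static sensitivity matrix that DT accuracy has a structural floor. That argument concerns a constant gain and gives a floor of order one. It leaves open how high the floor is in a large network, and how much of it is due to sampling, to time invariance, and to the lack of memory.

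Two extreme cases have known counterparts for identical agents on undirected graphs with Laplacian eigenratio $\kappa$. A static gain tolerates an instability of order $\kappa^{-1}$ \cite{youxie}, and a dynamic filter one of order $\kappa^{-1/2}$ \cite{gu}. Noise limits for time-invariant local feedback on lattices are given in \cite{bamieh}. Periodic Chebyshev gains accelerate undisturbed consensus \cite{yi}, and polynomial acceleration on complex spectral sets is classical \cite{nevanlinna}. However, long steps amplify the disturbance that heterogeneity injects at every sample, so a convergence rate does not determine an accuracy.

The closest tools come from numerical optimization. Lebedev and Finogenov \cite{lf} found a stable ordering of the Chebyshev steps. Agarwal, Goel and Zhang \cite{agz} bounded all its consecutive products, and proposed giving up some acceleration in exchange for stability. When the longest step has order $T^2$, they bound the accumulated disturbance by $o(T^{3.46})$, whereas we need $O(T^2)$. Tsai et al.\ \cite{tsai} showed that steps longer than $M$ have frequency $O(M^{-1/2})$ in a convergent schedule. These results concern scalar steps, symmetric operators and no memory.

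This paper determines the order of the floor for common linear diffusive protocols, when the nominal agent is controllable and has an orthogonal state matrix. The network class is described by a ratio $\kappa$ and an angle $\theta<\pi/2$, errors are measured in a weighted mean square, and we put $\alpha=2-2\theta/\pi$. We prove the following.
\begin{itemize}
\item Among protocols that use the last $\tau$ samples, the smallest worst-case ISS gain has order
\begin{equation}\label{eq:Psi}
\Psi=\bar\tau\left(\frac{\kappa}{\bar\tau^{\alpha}}\right)^{\frac{\alpha}{2\alpha-1}},\qquad \bar\tau=\min\{\tau,\kappa^{1/\alpha}\}.
\end{equation}
An explicit periodic protocol attains this order for any number of agents, without full actuation or matched heterogeneity.
\item The largest constant heterogeneity that such a protocol can tolerate has order $1/\Psi$. The impossibility part covers arbitrary time-varying matrix coefficients and, for $\tau=\infty$, compensators of any order.
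\item For a constant gain, the two quantities have orders $\kappa$ and $1/\kappa$. Thus, for $\theta=0$, the floor is $\kappa$ for a constant gain, $\kappa^{2/3}$ with a clock, and $\kappa^{1/2}$ with unlimited memory. The first two orders persist on a path graph known to the designer.
\end{itemize}

Our approach rests on polynomials in the Laplacian. For synthesis, we insert damping blocks into the ordering of \cite{lf}, and raise every step to the power $\alpha/2$. An integral identity then carries all estimates from an interval to a sector. For the converse, we show that accuracy and finite memory force a closed-loop determinant to have no zeros in a disc. Harnack's inequality turns this into a limit on the speed of the slowest mode.

Section~\ref{sec:prelim} collects the analytic tools and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} contains the synthesis and the converse. Section~\ref{sec:example} treats the path graph, and Section~\ref{sec:concl} concludes.

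\subsection*{Notation}
\begin{itemize}
\item Constants: we fix $\theta\in[0,\pi/2)$, so that $\alpha\in(1,2]$. The letters $c,C$ denote positive constants that depend only on $\theta$ and the nominal pair $(A,B)$. We write $f\asymp g$ for $cg\le f\le Cg$.
\item Matrices: $\|\cdot\|$ is the Euclidean or induced norm, and $\mathbf 1$ is the vector of ones. For $G(\lambda)=\sum_h\lambda^hG_h$ we put $G(L)=\sum_hL^h\otimes G_h$. Agent-level matrices act blockwise on stacked vectors.
\item Sectors: $S_r=\{\lambda\in\mathbb C:|\arg\lambda|\le\theta,\ r\le|\lambda|\le2\}$, with $0\in S_0$.
\item Words: a word is a finite sequence of real numbers $g\ge1$, called letters. Juxtaposition denotes concatenation. An infix is a run of consecutive letters; prefixes and suffixes are initial and final runs.
\end{itemize}

\section{Preliminaries on Polynomial Estimates}\label{sec:prelim}

We use three known facts. The first is the Crouzeix--Palencia theorem \cite{cp}: if the numerical range of a Hilbert space operator $L$ lies in a compact set $\Omega$, then every scalar polynomial $f$ satisfies
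\begin{equation}\label{eq:CP}
\|f(L)\|\le(1+\sqrt2)\max_\Omega|f|.
\end{equation}

The second is the Bernstein--Walsh inequality \cite{ransford} for the lens
\[
\Lambda_r=\{r,1\}\cup\Big\{\lambda:\Big|\arg\frac{\lambda-r}{1-\lambda}\Big|\le\theta\Big\},\qquad 0<r\le\tfrac1{10},
\]
which is $[r,1]$ when $\theta=0$. Every matrix polynomial $G$ of degree at most $D$ satisfies
\begin{equation}\label{eq:BW}
\|G(\lambda)\|\le \exp(7Dr^{1/\alpha})\max_{\Lambda_r}\|G\|,\qquad|\lambda|\le r.
\end{equation}
Indeed, $\chi=((\lambda-r)/(\lambda-1))^{1/\alpha}$ maps the exterior of the lens onto the right half-plane, with $\chi(\infty)=1$. Apply the maximum principle to $G\,(1-\chi)^D/(1+\chi)^D$. For $|\lambda|\le r$ one has $|\chi|\le(20r/9)^{1/\alpha}<1/2$, so $\log|(1+\chi)/(1-\chi)|\le3|\chi|\le7r^{1/\alpha}$.

The third is Harnack's inequality \cite{ransford}. Suppose that a polynomial $f$ has $|f(0)|=1$, and that $f\neq0$ and $\log|f|\le h$ on $|\lambda|<R$. Applied to $h-\log|f|$, the inequality gives
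\begin{equation}\label{eq:Harnack}
\log|f(\lambda)|\ge-4h|\lambda|/R,\qquad|\lambda|\le R/2.
\end{equation}

\section{Problem Formulation}\label{sec:problem}

\subsection{Network Model}

We use the DT model of \cite{acf}. A leader and $N$ followers evolve in $\mathbb R^n$ according to
\[
x_0[t+1]=(A+\Delta_0)x_0[t],\qquad x_i[t+1]=(A+\Delta_i)x_i[t]+Bu_i[t],
\]
where the constant real matrices $\Delta_0,\dots,\Delta_N$ have norm at most $\bar\delta$.

\begin{assumption}[Nominal Agent]\label{ass}
The matrix $A$ is orthogonal and $(A,B)$ is controllable.
\end{assumption}

Up to a change of coordinates, orthogonality means that every nonzero nominal leader trajectory is bounded and does not tend to zero. Integrators and sampled harmonic oscillators are examples.

Let $a_{ij}\ge0$ be the edge weights. Put $d_i=\sum_{j=0}^Na_{ij}$, $\mathcal D=\diag(d_1,\dots,d_N)$, $\mathcal A=[a_{ij}]_{i,j\ge1}$ and $L=\mathcal D-\mathcal A$. Follower $i$ measures $z_i=\sum_{j=0}^Na_{ij}(x_i-x_j)$. Given positive weights $\omega_i$ that sum to one, stacked vectors carry the norm $\|e\|_\omega^2=\sum_i\omega_i\|e_i\|^2$.

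\begin{definition}[Network Class]
For $\kappa\ge1$, the class $\mathbb G(\kappa,\theta)$ consists of all pairs $(L,\omega)$, of any size, such that the numerical range of $L$ in the $\omega$-weighted inner product lies in
\[
\Omega=\{d(1-\zeta\sin\theta):\ 1/\kappa\le d\le1,\ \zeta\in\mathbb C,\ |\zeta|\le1\}.
\]
\end{definition}

Note that $\Omega\subset S_{(1-\sin\theta)/\kappa}$. A symmetric $L$ with spectrum in $[1/\kappa,1]$ belongs to $\mathbb G(\kappa,0)$ with uniform weights.

\begin{remark}[Directed Graphs]
Suppose that all $d_i$ lie in $[1/\kappa,1]$ and that $P=\mathcal D^{-1}\mathcal A$ has spectral radius below $\sin\theta$. There are positive vectors with $Pv\le v\sin\theta$ and $P^\top v'\le v'\sin\theta$. By Schur's test, $P$ has norm at most $\sin\theta$ for the weights $v_i'/v_i$. Hence $(L,\omega)\in\mathbb G(\kappa,\theta)$ for $\omega_i\propto v'_i/(v_id_i)$. After scaling, every graph with a spanning tree rooted at the leader therefore belongs to some class, possibly with nonuniform weights.
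\end{remark}

\begin{definition}[Protocols]
A protocol with memory $\tau\in\{1,2,\dots,\infty\}$ is a law
\begin{equation}\label{eq:protocol}
u[t]=-\sum_{0\le j<\tau}\ \sum_{h=0}^{j}\big(L^h\otimes K_{jh}[t]\big)z[t-j],
\end{equation}
where the $K_{jh}[t]$ are arbitrary real matrices, common to all networks of the class. Measurements preceding the starting time are set to zero.
\end{definition}

The factor $L^h$ allows a measurement to be relayed by one diffusive exchange per sample. For $\tau=1$ the law is the memoryless coupling $u_i=-K[t]z_i$, and a constant $K$ gives the coupling of \cite{acf}. The case $\tau=\infty$ contains every common linear compensator that starts at rest, is driven by $z_i$, and exchanges its state diffusively once per sample, with the leader sending zero.

\subsection{Error Dynamics}

The errors $e_i=x_i-x_0$ satisfy
\begin{equation}\label{eq:error}
e[t+1]=Ae[t]+Bu[t]+w[t],\qquad z=(L\otimes I_n)e,
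\end{equation}
where
\begin{equation}\label{eq:w}
w_i=\Delta_ie_i+(\Delta_i-\Delta_0)x_0.
\end{equation}
If $w$ is regarded as a free input, the closed loop started at time $s$ gives
\begin{equation}\label{eq:voc}
e[t]=\Phi_{ts}(L)e[s]+\sum_{s\le t'<t}\Phi_{t,t'+1}(L)w[t'].
\end{equation}
By induction, $\Phi_{ts}$ is a matrix polynomial of degree at most $t-s$, with $\Phi_{ts}(0)=A^{t-s}$.

\subsection{Practical Synchronization Objective}

\begin{definition}[ISS Gain and Tolerance]
A protocol has ISS gain $\Gamma$ if, for every input $w$, the solutions of \eqref{eq:protocol}--\eqref{eq:error} satisfy
\begin{equation}\label{eq:iss}
\|e[t]\|_\omega\le M_0\rho_0^{t-s}\|e[s]\|_\omega+\Gamma\max_{s\le t'<t}\|w[t']\|_\omega.
\end{equation}
It has accuracy $\varepsilon$ under heterogeneity $\bar\delta$ if, for all admissible $\Delta_i$ and all leader trajectories, the solutions of \eqref{eq:protocol}--\eqref{eq:w} satisfy
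\begin{equation}\label{eq:acc}
\|e[t]\|_\omega\le M_0\rho_0^{t-s}\|e[s]\|_\omega+\varepsilon\max_{s\le t'<t}\|x_0[t']\|.
\end{equation}
In each case, some $M_0$ and $\rho_0<1$ must serve for all networks of the class, all starting times $s\ge0$ and all $t\ge s$. The protocol tolerates $\bar\delta\in(0,1]$ if it has accuracy $1$ under heterogeneity $\bar\delta$.
\end{definition}

\begin{problem}\label{prob}
Over protocols with memory $\tau$ on $\mathbb G(\kappa,\theta)$, find the order of the infimal ISS gain $\Gamma_\tau$ and of the supremal tolerated heterogeneity $\delta_\tau$. Do the same for the values $\Gamma_{\rm c}$ and $\delta_{\rm c}$ obtained with a constant memoryless gain.
\end{problem}

\section{Main Results}\label{sec:main}

We first link the two objectives (Lemma~\ref{lem:sg}). We then construct scalar gain schedules (Lemmas~\ref{lem:words}--\ref{lem:schedule}) and turn them into protocols (Proposition~\ref{prop:upper}). Propositions~\ref{prop:lower} and \ref{prop:const} give the converse and the constant-gain case, and Theorem~\ref{th:main} solves Problem~\ref{prob}. Assumption~\ref{ass} holds throughout.

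\subsection{Small-Gain Condition}

\begin{lemma}\label{lem:sg}
On any set of networks, a protocol with ISS gain $\Gamma$ has accuracy $4\bar\delta\Gamma$ whenever $\bar\delta\le1/(2\Gamma)$. In particular, it tolerates $1/(4\Gamma)$.
\end{lemma}

\begin{proof}
A single step shows that $\Gamma\ge1$. By \eqref{eq:w}, $\|w\|_\omega\le\bar\delta\|e\|_\omega+2\bar\delta\|x_0\|$. By linearity we may treat the cases $e[s]=0$ and $x_0=0$ separately. In the first, \eqref{eq:iss} gives $\max\|e\|_\omega\le\frac12\max\|e\|_\omega+2\bar\delta\Gamma\max\|x_0\|$ on each finite horizon.

In the second, multiply $e[t]$ and $w[t]$ by $\rho_1^{s-t}$, where $\rho_0<\rho_1<1$. The gain of the sum in \eqref{eq:voc} grows by at most $M_0\sum_{j\ge0}\rho_0^j(\rho_1^{-j-1}-1)$. This is below $\Gamma/2$ for $\rho_1$ close to one. The loop gain is then at most $3/4$, so $\|e[t]\|_\omega\le4M_0\rho_1^{t-s}\|e[s]\|_\omega$.
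\end{proof}

\subsection{Scalar Gain Schedules}

For a word $V$ put $p_V(\mu)=\prod_{g\in V}(1-g\mu)$. Write $\mu=\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$, and let $\br b=\max\{1,b^2\mu\}$. We say that $V$ is \emph{bounded by} a function of $\mu$ if $|p_V|$ is at most that function on $[0,1]$. Given words $E_0,E_1,\dots$, define for $x\in(0,1]$
\begin{equation}\label{eq:W}
W_0(x)=\big(1/\sin^2(\pi x/2)\big),\qquad W_{j+1}(x)=W_j(x/2)\,E_j\,W_j(1-x/2).
\end{equation}
With empty $E_j$, this is the ordering of \cite{lf}. The next lemma is a pointwise version of its prefix and suffix estimates.

\begin{lemma}[Prefixes and Suffixes]\label{lem:words}
Suppose that every suffix of $E_j$, including $E_j$, is bounded by $1$, and every prefix by $\br{2^j}$. Then:
\begin{itemize}
\item[(a)] $W_j(x)$ is bounded by $|1-\sin^2(2^j\vartheta)/\sin^2(\pi x/2)|$, and hence by $1$ if $x\ge1/2$;
\item[(b)] every proper suffix of $W_j(x)$ is bounded by $1$;
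\item[(c)] every prefix of $W_j(x)$ is bounded by $\br{2^j/x}$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $j$. The case $j=0$ follows from $\sin(\pi x/2)\ge x$. Claim (a) follows from the identity
\[
\Big(1-\frac{\sin^2\varphi}{\sin^2\beta}\Big)\Big(1-\frac{\sin^2\varphi}{\cos^2\beta}\Big)=1-\frac{\sin^22\varphi}{\sin^22\beta}.
\]
Claim (b) follows from (a), since $1-x/2\ge1/2$.

For (c), put $y=x/2$, so that the required bound for $W_{j+1}(x)$ is $\br{2^j/y}$. Prefixes of $W_j(y)$ satisfy it by induction. Any other prefix is $W_j(y)V$, with $V$ bounded by $\br{2^j/(1-y)}$. Where the last quantity equals $1$, we are done. Elsewhere it equals $4^j\mu/(1-y)^2$. By (a), $|p_{W_j(y)}|\le\cot^2(\pi y/2)\le(1-y)^2/y^2$, because $\sin\varphi/\varphi$ decreases on $(0,\pi/2]$. The product is at most $4^j\mu/y^2$.
\end{proof}

Let $W^0_j$ denote \eqref{eq:W} with all $E_j$ empty. Define the damping word $F_h=W^0_{h-1}(1)\cdots W^0_0(1)$, of length $2^h-1$. By (a), it is bounded by
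\begin{equation}\label{eq:fejer}
\prod_{0\le i<h}\cos^2(2^i\vartheta)=\frac{\sin^2(2^h\vartheta)}{4^h\mu}\le\frac1{\br{2^h}}.
\end{equation}
It has two further properties.
\begin{itemize}
\item[(F1)] A suffix of length $\ell$ is bounded by $\min\{1,4/\br{\ell+1}\}$. Indeed, if $2^i\le\ell+1<2^{i+1}$, it consists of a proper suffix of $W^0_i(1)$, possibly empty, followed by $F_i$.
\item[(F2)] Every infix is bounded by $\br{2^h}$. Indeed, by descending the recursion, an infix of $W_i^0(1)$ that avoids the first letter is a proper suffix of some $W^0_j(y)$ followed by a prefix of $W^0_j(1-y)$, with $j<i$ and $y\le1/2$. Any other infix of $F_h$ consists of a proper suffix of a block, whole blocks, and a prefix of a block. Some of these parts may be empty. Lemma~\ref{lem:words} applies in both cases.
\end{itemize}

From now on we take $E_j=F_{\lfloor j/\alpha\rfloor}$, to which Lemma~\ref{lem:words} applies by (F1) and (F2). Since $\alpha>1$, the length of $W_j(x)$ lies between $2^j$ and $C2^j$. Let $Z_j(x)$ be $W_j(x)$ without its first letter. Then $Z_0(x)$ is empty and
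\begin{equation}\label{eq:Z}
Z_{j+1}(x)=Z_j(x/2)\,E_j\,W_j(1-x/2).
\end{equation}
This recursion also defines $Z_j(0)$, and every suffix of $Z_j(x)$, $x\in[0,1]$, is bounded by $1$.

For $T=2^J$ with $J\ge1$, one period of our schedule is built from
\[
Z=Z_J(0)=E_0W_0(1)\,E_1W_1(1)\cdots E_{J-1}W_{J-1}(1).
\]
Its letters are at most $T^2$. Every prefix is bounded by $1$, because $Z_j(0)$ is bounded by $1/\br{2^j}$ as in \eqref{eq:fejer}, and a prefix of $E_jW_j(1)$ by $\br{2^j}$. Moreover,
\begin{equation}\label{eq:pZ}
|p_Z(\mu)|\le(1+T^2\mu/10)^{-1},\qquad\mu\in[0,1].
\end{equation}
If $T\vartheta\le\pi$, this follows from the factor $\cos^2(T\vartheta/2)\le1-T^2\mu/\pi^2$. Otherwise $T^2\mu\ge4$, and it follows from $|p_Z|\le1/(T^2\mu)$.

To pass to directed graphs, we replace each letter by two gains and set
\[
q_V(\lambda)=\prod_{g\in V}(1-\epsilon g^{\alpha/2}\lambda)(1-\eta\lambda),\qquad\eta=\tfrac14\cos\theta.
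\]

\begin{lemma}[From an Interval to a Sector]\label{lem:transfer}
There is $\epsilon\in(0,1/2]$, depending only on $\theta$, with the following property. If a word $V$ of length $\ell\ge1$ is bounded by $M(1+b_1^2\mu)/(1+b_2^2\mu)$, where $M\ge1$ and $b_1,b_2\ge0$, then
\begin{equation}\label{eq:transfer}
|q_V(\lambda)|\le M\,\frac{1+\epsilon b_1^\alpha|\lambda|}{1+\epsilon b_2^\alpha|\lambda|}\,\exp(-c\ell|\lambda|),\qquad\lambda\in S_0.
\end{equation}
\end{lemma}

\begin{proof}
We first extend the hypothesis beyond $[0,1]$. For $\mu_0\in[0,1]$, the mean of $\log|\sin^2\vartheta-\mu_0|$ over $\vartheta$ is $-\log4$. Average the logarithm of the hypothesis, using $1+b_2^2\mu\ge(1+b_2^2)\mu$. This gives $\prod_{g\in V} g\le4^{\ell+1}M(1+b_1^2)/(1+b_2^2)$. For $\mu>1$ we have $|p_V(\mu)|\le\mu^\ell\prod_{g\in V} g$, and therefore
\begin{equation}\label{eq:outside}
|p_V(\mu)|\le M\,\frac{1+b_1^2\mu}{1+b_2^2\mu}\,(4\mu)^{2\ell},\qquad\mu>1.
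\end{equation}

Put $\sigma=\alpha/2=1-\theta/\pi$. There is a positive measure $\nu$ on $(0,\infty)$, of mass $\sigma$, such that
\begin{equation}\label{eq:stieltjes}
\log(1+\xi^\sigma)=\int\log(1+\xi/t)\,d\nu(t),\qquad \xi\in\mathbb C\setminus(-\infty,0].
\end{equation}
For $\theta=0$ it is the unit mass at $1$. For $\theta>0$, integrate the classical Stieltjes representation of $\sigma \xi^{\sigma-1}/(1+\xi^\sigma)$ (see \cite{ssv}, or use a keyhole contour). The density of $\nu$ is then
\[
\frac{\sigma\sin\pi\sigma}{\pi}\,\frac{t^{\sigma-1}}{1+2t^\sigma\cos\pi\sigma+t^{2\sigma}}\le Ct^{\sigma-1}.
\]
Letting $\xi$ tend to $-g\mu$ and taking real parts gives
\[
\log|1-(g\mu)^\sigma \mathrm e^{\mathrm i\theta}|=\int\log|1-g\mu/t|\,d\nu(t).
\]

Now let $\lambda\in S_0$ and define $\mu$ by $\mu^\sigma=\epsilon|\lambda|$. At fixed $|\lambda|$, the modulus $|1-\epsilon g^\sigma\lambda|$ increases with $|\arg\lambda|$. The hypothesis, \eqref{eq:outside} and \eqref{eq:stieltjes} thus give
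\begin{align*}
\sum_{g\in V}\log|1-\epsilon g^\sigma\lambda|&\le\int\log|p_V(\mu/t)|\,d\nu(t)\\
&\le\log M+\log\frac{1+\epsilon b_1^\alpha|\lambda|}{1+\epsilon b_2^\alpha|\lambda|}+2\ell\int_{t<\mu}\log\frac{4\mu}t\,d\nu(t).
\end{align*}
The last term is at most $C\ell\epsilon|\lambda|$; for $\theta=0$ it vanishes, since $\mu\le1$. Finally, $|1-\eta\lambda|^2\le1-\eta|\lambda|\cos\theta$ on $S_0$. For small $\epsilon$, the factors $1-\eta\lambda$ absorb the last term and leave $\exp(-c\ell|\lambda|)$.
\end{proof}

We fix this $\epsilon$ and record two consequences. By \eqref{eq:pZ},
\begin{equation}\label{eq:qZ}
|q_Z(\lambda)|\le(1+cT^\alpha|\lambda|)^{-1},\qquad\lambda\in S_0.
\end{equation}
If $V$ has length $\ell\ge1$ and is bounded by $4\br{b_1}/\br{b_2}$, then \eqref{eq:transfer} with $M=8$ and the inequality $\exp(-x)\le1/(1+x)$ give
\begin{equation}\label{eq:qV}
\max_{S_0}|q_V|\le C\Big(1+\frac{b_1^\alpha}{b_2^\alpha+\ell}\Big).
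\end{equation}

\begin{lemma}[Schedule]\label{lem:schedule}
For every $r\in(0,1]$ there is a periodic sequence $\gamma_0,\gamma_1,\dots>0$ whose products $P_{kl}(\lambda)=\prod_{l\le j<k}(1-\gamma_j\lambda)$ satisfy
\[
\sup_k\sum_{l\le k}\max_{S_r}|P_{kl}|\le Cr^{-\alpha/(2\alpha-1)}.
\]
Moreover, $\max_{S_r}|P_{kl}|$ decays exponentially in $k-l$, uniformly in $l$.
\end{lemma}

\begin{proof}
Consider the sum of $\max_{S_0}|q_V|$ over the infixes $V$ of $Z_j(x)$ that end at a given position. Let $\Sigma_j$ be its supremum over all positions and all $x\in[0,1]$, with $\Sigma_0=0$. We claim that $\Sigma_{j+1}\le\Sigma_j+C2^{\alpha j}$. Put $h=\lfloor j/\alpha\rfloor$, so that $2^{\alpha h}\asymp2^j$, and locate the position in \eqref{eq:Z}.

If it lies in $Z_j(x/2)$, the sum is at most $\Sigma_j$.

If it lies in $E_j$, every infix ending there is bounded by $\br{2^h}$, by (F2) and the suffix bound for $Z_j(x/2)$. By \eqref{eq:qV}, the sum is at most $C\sum_{1\le\ell\le C2^j}(1+2^j/\ell)\le C(j+1)2^j\le C2^{\alpha j}$.

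If it lies in $W_j(1-x/2)$, the infixes contained in $Z_j(1-x/2)$ contribute at most $\Sigma_j$. Each remaining infix is a suffix of $Z_j(x/2)E_j$, of some length $\ell\ge0$, followed by a prefix of $W_j(1-x/2)$. By (F1) and Lemma~\ref{lem:words}(c), it is bounded by $4\br{2^{j+1}}/\br{\min\{\ell+1,2^h\}}$. By \eqref{eq:qV}, these infixes contribute at most
\[
C\sum_{0\le\ell\le C2^j}\Big(1+\frac{2^{\alpha j}}{(\ell+1)^\alpha}+\frac{2^{\alpha j}}{2^{\alpha h}}\Big)\le C2^{\alpha j}.
\]
This proves the claim, and so $\Sigma_J\le CT^\alpha$.

Repeat $Z$ periodically. An infix that starts in an earlier period than the one in which it ends consists of a suffix of $Z$, some number $i$ of copies of $Z$, and a prefix of $Z$. The suffix and the prefix have $|q|\le1$ on $S_0$, by Lemma~\ref{lem:transfer}. By \eqref{eq:qZ}, the infix has $|q|\le(1+cT^\alpha r)^{-i}$ on $S_r$. The sum over all infixes with a given end is therefore at most
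\[
CT^\alpha+CT\sum_{i\ge0}(1+cT^\alpha r)^{-i}\le C\big(T^\alpha+T^{1-\alpha}/r\big).
\]
Choose $T\asymp r^{-1/(2\alpha-1)}$, and obtain $(\gamma_k)$ by replacing each letter $g$ with the pair $\epsilon g^{\alpha/2},\eta$. Since $1/2\le|1-\eta\lambda|\le1$ on $S_0$, cutting a pair at either end of a product costs only a constant factor. Exponential decay follows from the factor $(1+cT^\alpha r)^{-i}$.
\end{proof}

\subsection{Protocol Synthesis}

\begin{proposition}[Achievability]\label{prop:upper}
For every $\tau$ there is a periodic protocol with memory $\tau$ and ISS gain at most $C\Psi$ on $\mathbb G(\kappa,\theta)$.
\end{proposition}

\begin{proof}
\emph{Step 1: a filter that preserves the angle.} We construct a real polynomial $\phi$ with
\begin{equation}\label{eq:phi}
\phi(0)=0,\qquad\deg\phi\le\bar\tau,\qquad\phi(\Omega)\subset S_r,\qquad r=c\bar\tau^\alpha/\kappa\le1.
\end{equation}
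Let $\mathcal K$ be the convex hull of the point $1$ and the disc $|\xi|\le\sin\theta$. It is closed under multiplication, and $1-\mathcal K\subset S_0$. Take any $T=2^J$, the corresponding word $Z$, and $\lambda=d(1-\zeta\sin\theta)\in\Omega$. All gains in $q_Z$ are at most $T^\alpha$. If $d\le T^{-\alpha}$, every factor of $q_Z(\lambda)$ therefore lies in $\mathcal K$. If $d>T^{-\alpha}$, then $|q_Z(\lambda)|\le1/(1+c)$ by \eqref{eq:qZ}.

Hence $q_Z(\lambda)^{m_0}\in\mathcal K$ for an even $m_0$ depending only on $\theta$. For $\theta=0$ the value $q_Z(\lambda)$ is real, and $m_0=2$ suffices. Put $\phi=1-q_Z^{m_0}$, with the largest $T$ for which $\deg\phi\le\bar\tau$. Then $T\asymp\bar\tau$, and $|\phi|\ge1-|q_Z|\ge c\bar\tau^\alpha/\kappa$ on $\Omega$. If no such $T$ exists, then $\bar\tau\le C$, and $\phi(\lambda)=\lambda$ satisfies \eqref{eq:phi}.

\emph{Step 2: the protocol.} By controllability, the columns of $A^{-j-1}B$, $0\le j<n$, contain a basis of $\mathbb R^n$. Let $\Pi_j$ project onto the basis vectors taken from $A^{-j-1}B$, along the others. These are complementary projections, and $\Pi_j=A^{-j-1}BR_j$ for matrices $R_j=R_j\Pi_j$.

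Write $\phi(\lambda)=\lambda\psi(\lambda)$ and $D=\deg\psi<\tau$. Take $(\gamma_k)$ from Lemma~\ref{lem:schedule}, with $r$ as in \eqref{eq:phi}. Divide time into frames starting at $t_k=k(D+n)$, and set
\begin{equation}\label{eq:design}
u[t]=-\gamma_k\big(\psi(L)\otimes R_jA^{D-j}\big)z[t-D]\quad\text{at } t=t_k+D+j,\ 0\le j<n,
\end{equation}
with $u[t]=0$ at all other times. This is a periodic protocol with memory $\tau$.

\emph{Step 3: the gain.} Let $w=0$, and within frame $k$ put $y[t]=A^{t_k+D-t}e[t]$. Then $y$ changes only at the times in \eqref{eq:design}, where
\[
y[t+1]=y[t]-\gamma_k(\phi(L)\otimes\Pi_j)y[t-D].
\]
The component $\Pi_jy$ changes only once in the frame, so it has the same value at $t-D$ and $t$. It is therefore multiplied by $I-\gamma_k\phi(L)$, unless the system was started after $t-D$, in which case it is unchanged.

A complete frame thus multiplies $e$ by $(I-\gamma_k\phi(L))\otimes A^{D+n}$. An incomplete frame applies the factor $I-\gamma_k\phi(L)$ to some components only. If $s$ lies in frame $l$ and $t$ in frame $k$, it follows that $\Phi_{ts}(L)$ is a sum of at most $n^2$ terms $P_{k'l'}(\phi(L))\otimes X$. Here $k'\in\{k,k+1\}$, $l'\in\{l,l+1\}$, $l'\le k'$ and $\|X\|\le C$. By \eqref{eq:CP} and Lemma~\ref{lem:schedule}, $\Phi_{ts}(L)$ decays exponentially, uniformly over the class, and
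\[
\sum_{s\le t}\|\Phi_{ts}(L)\|_\omega\le C(D+n)r^{-\alpha/(2\alpha-1)}\le C\Psi.\qedhere
\]
\end{proof}

\subsection{Fundamental Limits}

Identical followers all receive the same disturbance from the leader. The next lemma shows that the response to this one spatial pattern controls complex values of $\lambda$.

\begin{lemma}[Extrapolation]\label{lem:extra}
Let $G$ be a real matrix polynomial of degree at most $D$. Suppose that $\|G(L)(\mathbf 1\otimes v)\|_\omega\le H\|v\|$ for all $v\in\mathbb R^n$ and all networks in $\mathbb G(\kappa,\theta)$. If $1/\kappa\le r\le1/10$ and $|\lambda|\le r$, then
\begin{align}
\|G(\lambda)\|&\le(3H/r)\exp(7Dr^{1/\alpha}),\label{eq:ex1}\\
\|G(\lambda)-G(0)\|&\le C\big(H+\|G(0)\|\big)(|\lambda|/r)\exp(7Dr^{1/\alpha}).\label{eq:ex2}
\end{align}
\end{lemma}

\begin{proof}
Let $d\in[1/\kappa,1]$ and let $U$ be the $N\times N$ lower shift. The matrix $L=d(I-U\sin\theta)$ describes a chain in which each follower hears its predecessor and the leader. With uniform weights, it belongs to the class.

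For a real unit vector $v$, write $G(d(1-\zeta\sin\theta))v=\sum_jc_j\zeta^j$. The blocks of $G(L)(\mathbf 1\otimes v)$ are $s_i=c_0+\dots+c_i$, for $0\le i<N$. Hence $\sum_{i<N}\|s_i\|\le NH$ for every $N$. Summation by parts gives $\sum_i|\zeta|^i\|s_i\|\le H/(1-|\zeta|)$ for $|\zeta|<1$. Now use $\sum_jc_j\zeta^j=(1-\zeta)\sum_is_i\zeta^i$, and split complex vectors into real and imaginary parts. We obtain
\[
\|G(d(1-\zeta\sin\theta))\|\le3H/(1-|\zeta|).
\]

Let $\lambda\in\Lambda_r$ and $\varphi=|\arg(\lambda-r)|\le\theta$. The lens lies in the disc with diameter $[r,1]$, so $d=r+|\lambda-r|/\cos\varphi\le1$. Also $|\lambda-d|=(d-r)\sin\varphi$. Thus $\lambda=d(1-\zeta\sin\theta)$ with $|\zeta|\le1-r/d$, and $\|G(\lambda)\|\le3Hd/r$. On the lens we have $d\le\min\{1,C|\lambda|\}$ and $|\lambda|\ge r$. It remains to apply \eqref{eq:BW} to $G$ and to the polynomial $(G(\lambda)-G(0))/\lambda$.
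\end{proof}

\begin{proposition}[Converse]\label{prop:lower}
If a protocol with memory $\tau$ tolerates $\bar\delta$ on $\mathbb G(\kappa,\theta)$, then $\bar\delta\le C/\Psi$.
\end{proposition}

\begin{proof}
Since $\bar\delta\le1$ and $\Psi\le\kappa$, we may assume $\kappa\ge10$. Take $\Delta_0=0$, $\Delta_i=\bar\delta A$ for $i\ge1$, and $x_0[t]=A^tv$. Put $\varrho=1+\bar\delta$, so that $\log\varrho\ge\bar\delta/2$.

\emph{Step 1: pulse responses.} Fix a frame length $\ell\ge1$ and put $t_k=(k+1)\ell$. Consider the solutions started with zero error at $t_l-\ell$ and at $t_l$, each extended by zero into the past. Their difference $\tilde e$ is the response to the leader's forcing on $[t_l-\ell,t_l)$ only. By \eqref{eq:acc}, $\|\tilde e[t]\|_\omega\le2\|v\|$. The variable $y[t]=(\varrho A)^{-t}\tilde e[t]$ obeys
\begin{equation}\label{eq:y}
y[t+1]=y[t]-\sum_{0\le j<\tau}\Theta_{tj}(L)y[t-j]+f_t(\mathbf 1\otimes v).
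\end{equation}
Here $\Theta_{tj}$ is a matrix polynomial of degree at most $j+1$, with $\Theta_{tj}(0)=0$. The scalar $f_t$ equals $\bar\delta\varrho^{-t-1}$ during the pulse and vanishes otherwise, so $\sum_tf_t\ge\ell\bar\delta\varrho^{-t_l}$.

Rescale the pulse so that $\sum_tf_t=1$. For $k>l$, its response is $y[t_k]=G_{kl}(L)(\mathbf 1\otimes v)$, where the $n\times n$ polynomial $G_{kl}$ has degree at most $(k-l+1)\ell$ and $G_{kl}(0)=I$. On every network of the class,
\begin{equation}\label{eq:G}
\|G_{kl}(L)(\mathbf 1\otimes v)\|_\omega\le H\varrho^{-(k-l)\ell}\|v\|,\qquad H=\frac2{\ell\bar\delta}.
\end{equation}

\emph{Step 2: long memory.} Take $\ell=1$, and apply \eqref{eq:ex1} to $G_{k0}$ with $r=1/\kappa$ and $\lambda=0$. This gives $1\le3H\kappa\varrho^{-k}\exp(7(k+1)\kappa^{-1/\alpha})$. Letting $k\to\infty$, we get $\bar\delta\le14\kappa^{-1/\alpha}$. This proves the claim if $\tau\ge\kappa^{1/\alpha}/10$.

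From now on let $\tau<\kappa^{1/\alpha}/10$ and $\ell=\tau$. Then $H\ge1$, and $r=\tau^{-\alpha}/10$ is admissible in Lemma~\ref{lem:extra}. Put $R_0=r/H$. By \eqref{eq:ex2}, there is a constant $C_1\ge1$ such that
\begin{equation}\label{eq:Gnear}
\|G_{kl}(\lambda)-I\|\le C_1^{k-l}|\lambda|/R_0,\qquad|\lambda|\le R_0.
\end{equation}

\emph{Step 3: finite memory forces zeros of high order.} Put $G_{ll}=I$, and define polynomials $\Xi_{kl}$, $k>l$, recursively by
\begin{equation}\label{eq:renewal}
G_{kl}=\sum_{l\le j<k}\Xi_{kj}G_{jl}.
\end{equation}
This is the memory-kernel decomposition used for open dynamical systems \cite{cerrillo}. On $|\lambda|\le R_0$ we have $\|G_{kl}\|\le(2C_1)^{k-l}$. By induction, $\|\Xi_{kl}\|\le2^{k-l-1}(2C_1)^{k-l}\le(4C_1)^{k-l}$ there.

We claim that $\lambda^{k-l-1}$ divides $\Xi_{kl}$. Replace $L$ by a scalar $\lambda$ in \eqref{eq:y}. Because the memory is $\tau$, the vector $Y_k=\col(y[t_k],\dots,y[t_k-\tau+1])$ is a state. Let $M_k(\lambda)$ be the unforced map $Y_k\mapsto Y_{k+1}$. Let $Q_l(\lambda)v$ be the state $Y_l$ produced by the rescaled pulse, and let $O$ extract the first block of a state. Then $G_{kl}=OM_{k-1}\cdots M_lQ_l$ for $k>l$.

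Put $\tilde M_j=M_j(I-Q_jO)$. Telescoping gives
\[
M_{k-1}\cdots M_{l+1}=\tilde M_{k-1}\cdots\tilde M_{l+1}+\sum_{l<j<k}\tilde M_{k-1}\cdots\tilde M_{j+1}(M_jQ_jO)M_{j-1}\cdots M_{l+1}.
\]
Multiply by $O$ on the left and by $M_lQ_l$ on the right. Since \eqref{eq:renewal} determines the $\Xi_{kl}$ uniquely,
\[
\Xi_{kl}=O\tilde M_{k-1}\cdots\tilde M_{l+1}M_lQ_l.
\]
At $\lambda=0$ the feedback vanishes, so $M_j(0)=(\mathbf 1\otimes I)O$ and $OQ_j(0)=I$. Hence $\tilde M_j(0)=0$, which proves the claim.

\emph{Step 4: a zero-free disc.} Fix a constant $\beta\in(0,1)$ with
\[
C_1\beta+\sum_{j\ge2}(4C_1)^j(2\beta)^{j-1}\le\tfrac12,
\]
and put $R=\beta R_0\asymp\bar\delta\tau^{1-\alpha}$. Let $|\lambda|\le R$. Schwarz's lemma and Step 3 give $\|\Xi_{k,k-j}\|\le(4C_1)^j\beta^{j-1}$. By \eqref{eq:Gnear}, $\|\Xi_{k,k-1}-I\|\le C_1\beta$.

For $v\in\mathbb C^n$ put $v_k=G_{k0}(\lambda)v$. We show that $\|v_k\|\ge\|v_{k-1}\|/2$. If this holds for all smaller indices, then $\|v_{k-j}\|\le2^{j-1}\|v_{k-1}\|$. Equation \eqref{eq:renewal} and the choice of $\beta$ then give $\|v_k-v_{k-1}\|\le\|v_{k-1}\|/2$, as required. Consequently $\det G_{k0}$ has no zero in $|\lambda|\le R$, for any $k$.

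\emph{Step 5: the slowest mode.} If $R<2/\kappa$, then $\bar\delta\le C\tau^{\alpha-1}/\kappa\le C/\Psi$. Otherwise, \eqref{eq:ex1} with $r=R$ gives
\[
\log|\det G_{k0}(\lambda)|\le7nk\tau R^{1/\alpha}+o(k)\quad\text{uniformly on }|\lambda|\le R,
\]
as $k\to\infty$. For a single follower with $L=1/\kappa$, \eqref{eq:G} gives $\log|\det G_{k0}(1/\kappa)|\le-nk\tau\log\varrho+o(k)$. Since $\det G_{k0}(0)=1$, inequality \eqref{eq:Harnack} yields $\log\varrho\le28R^{1/\alpha-1}/\kappa$. Substituting the value of $R$, we find
\[
\bar\delta^{\,2-1/\alpha}\le C\kappa^{-1}\tau^{(\alpha-1)^2/\alpha},
\]
which is $\bar\delta\le C/\Psi$.
\end{proof}

\begin{proposition}[Constant Gains]\label{prop:const}
One has $\Gamma_{\rm c}\le C\kappa$ and $\delta_{\rm c}\le C/\kappa$.
\end{proposition}

\begin{proof}
Take $K=\beta B^\top A$ with a small constant $\beta>0$, a gain of the type used in \cite{tuna}. For $\lambda\in\Omega$,
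\[
\|(A-\lambda BK)x\|^2\le\|x\|^2-\beta|\lambda|\cos\theta\,\|B^\top Ax\|^2.
\]
Over $n$ steps the trajectory stays within $C\beta\|x\|$ of $A^jx$, and $\sum_{j=1}^n\|B^\top A^jx\|^2\ge c\|x\|^2$ by Assumption~\ref{ass}. Thus $\|(A-\lambda BK)^n\|\le1-c/\kappa$ on $\Omega$. Applying \eqref{eq:CP} to each entry of $(A-\lambda BK)^t$ and summing over $t$ proves the first claim.

Now suppose that $K$ tolerates $\bar\delta$, and put $\varrho=1+\bar\delta$. We may assume that $\kappa$ is large. Consider a single follower with $L=\lambda\in[1/\kappa,1]$ and $\Delta_1=\bar\delta A$. By stability, all roots of
\[
f(\xi,\lambda)=\det(\xi I-A+\lambda BK/\varrho)
\]
satisfy $|\xi|\le1/\varrho$. Its coefficients in $\xi$ are polynomials in $\lambda$ of degree at most $n$, bounded by $2^n$ on $[1/2,1]$. Hence all coefficients of $f$ are bounded by $C$, independently of $K$.

Let $\xi_0$ be an eigenvalue of $A$, of multiplicity $j$. As $\xi_0I-A$ has rank $n-j$, the polynomial $f(\xi_0,\lambda)$ is divisible by $\lambda^j$, and so $|f(\xi_0,1/\kappa)|\le C\kappa^{-j}$. Also $|\partial_\xi^jf(\xi_0,1/\kappa)|\ge c$ for large $\kappa$. Every root is at distance at least $1-1/\varrho$ from $\xi_0$, so $|\partial_\xi^jf/f|\le n^j(1-1/\varrho)^{-j}$ at this point. Therefore $1-1/\varrho\le C/\kappa$.
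\end{proof}

\subsection{Synchronization Result}

\begin{theorem}[Accuracy and Memory]\label{th:main}
Let Assumption~\ref{ass} hold, and let $\theta\in[0,\pi/2)$, $\kappa\ge1$ and $\tau\in\{1,2,\dots,\infty\}$. For protocols \eqref{eq:protocol} on $\mathbb G(\kappa,\theta)$, with $\Psi$ given by \eqref{eq:Psi},
\[
\Gamma_\tau\asymp\frac1{\delta_\tau}\asymp\Psi,\qquad\Gamma_{\rm c}\asymp\frac1{\delta_{\rm c}}\asymp\kappa.
\]
The constants depend only on $A$, $B$ and $\theta$. The periodic protocol \eqref{eq:design} has accuracy $C\bar\delta\Psi$ for every $\bar\delta\le c/\Psi$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:upper}, Lemma~\ref{lem:sg} and Proposition~\ref{prop:lower} give, in this order,
\[
c/\Psi\le1/(4\Gamma_\tau)\le\delta_\tau\le C/\Psi.
\]
Proposition~\ref{prop:const} and Lemma~\ref{lem:sg} give the same chain for constant gains, with $\kappa$ in place of $\Psi$. The last assertion follows from Lemma~\ref{lem:sg} applied to \eqref{eq:design}.
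\end{proof}

\begin{remark}[Sources of the Floor]
The theorem gives the following orders for the optimal ISS gain.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
Protocol & $\theta=0$ & General $\theta$\\\hline
Constant gain & $\kappa$ & $\kappa$\\
Time-varying, bounded memory & $\kappa^{2/3}$ & $\kappa^{(2\pi-2\theta)/(3\pi-4\theta)}$\\
Unlimited memory & $\kappa^{1/2}$ & $\kappa^{\pi/(2\pi-2\theta)}$
\end{tabular}
\end{center}
The last row confirms the DT floor of \cite{acf} for every protocol \eqref{eq:protocol}. Reaching it requires a memory of order $\kappa^{1/\alpha}$ samples. All three exponents tend to one as $\theta\to\pi/2$.
\end{remark}

\begin{remark}[Control Effort]
The gains in \eqref{eq:design} can be large, but the inputs remain comparable with the errors. Since $R_j=R_j\Pi_j$, each nonzero input satisfies $u=R_jA^{-j-1}Bu$. By \eqref{eq:error}, $\|u[t]\|_\omega\le C(\|e[t+1]\|_\omega+\|e[t]\|_\omega+\|w[t]\|_\omega)$.
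\end{remark}

\section{Example}\label{sec:example}

\subsection{Network Description}

Consider an undirected path of $N$ followers with the leader attached at one end. All edge weights equal $1/4$, and $\omega$ is uniform. The eigenvalues of $L$ are
\[
\lambda_j=\sin^2\frac{(2j-1)\pi}{4N+2},\qquad j=1,\dots,N,
\]
so the network lies in $\mathbb G(\kappa,0)$ with $\kappa=1/\lambda_1\asymp N^2$.

\subsection{Memoryless Design}

For a controllable single-input harmonic oscillator, $R_0$ and $R_1$ in \eqref{eq:design} are the rows of $[A^{-1}B\ \ A^{-2}B]^{-1}$. For $\tau=1$ the protocol is $K[2k+j]=\gamma_kR_jA^{-j}$, $j=0,1$, and its period has order $N^{2/3}$. As a small instance, the word for $T=8$ is
\[
Z=\big(1,\ 2,\ 2,\ 1,\ 4+2\sqrt2,\ 4-2\sqrt2,\ 4+2\sqrt2,\ 4-2\sqrt2\big).
\]

\subsection{Optimality on a Known Graph}

The lower bounds in Theorem~\ref{th:main} concern a whole class of graphs. For memoryless protocols, exact knowledge of the path does not improve the order.

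\begin{corollary}
Let Assumption~\ref{ass} hold, and require \eqref{eq:iss} only on the path above. The infimal ISS gain of $u_i=-K[t]z_i$ has order $N^2$ among constant gains, and order $N^{4/3}$ among all sequences $K[t]$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{th:main}. For the lower bounds we may take $N$ large. Under the substitution $\lambda=(1-\cos\varphi)/2$, every angle $\varphi$ is within $\pi/N$ of one that represents an eigenvalue. Bernstein's inequality states that $\max|f'|\le D\max|f|$ for trigonometric polynomials of degree $D$. It therefore gives
\begin{equation}\label{eq:norming}
\max_{[0,1]}\|G\|\le2\max_j\|G(\lambda_j)\|\qquad\text{if }\deg G\le N/7.
\end{equation}
For a constant gain, \eqref{eq:norming} supplies the coefficient bound in the proof of Proposition~\ref{prop:const}. That proof and Lemma~\ref{lem:sg} then give $\Gamma\ge cN^2$.

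Suppose now that $K[t]$ has ISS gain $\Gamma\le N^{4/3}$, and put $\varrho=1+1/(2\Gamma)$. As in the proof of Lemma~\ref{lem:sg}, replacing $A$ by $\varrho A$ at most doubles the gain from $w$ to $e$. Impulse inputs along the eigenvectors of $L$ show that every product of consecutive factors $\varrho A-\lambda_jBK[t]$, $t\ge1$, has norm at most $2\Gamma$. Put
\[
G_t(\lambda)=(A-\lambda BK[t]/\varrho)\cdots(A-\lambda BK[1]/\varrho).
\]
Then $|\det G_t(0)|=1$ and $\|G_t(\lambda_1)\|\le2\Gamma\varrho^{-t}$. Applying \eqref{eq:norming} to blocks of $\lfloor N/7\rfloor$ factors gives $\|G_t\|\le(4\Gamma)^{1+Ct/N}$ on $[0,1]$. Applying it to one factor gives $\|BK[t]\|\le C\Gamma$.

Thus $\det G_t$ has no zero in $|\lambda|\le R=c/\Gamma$, where $2\lambda_1\le R\le1/10$. By \eqref{eq:BW} and \eqref{eq:Harnack}, letting $t\to\infty$,
\[
\frac c\Gamma\le\log\varrho\le\frac{C\lambda_1}R\Big(\sqrt R+\frac{\log4\Gamma}N\Big)\le\frac{C\sqrt\Gamma}{N^2}.
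\]
The last step uses $\Gamma\le N^{4/3}$. Hence $\Gamma\ge cN^{4/3}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For controllable nominal agents with orthogonal dynamics, we determined the order of the optimal ISS gain and of the heterogeneity tolerance of common linear diffusive protocols. The answer depends on the conditioning of the network, its sector angle and the length of the memory. A floor remains for every such protocol. However, the floor for a constant gain is higher by a power of $\kappa$ than that for a periodic gain, which needs no controller state beyond a clock.

The results assume a fixed graph, a shared clock and noise-free measurements, and they concern weighted mean-square errors. They do not cover nonlinear or agent-dependent protocols, or protocols with access to absolute states. For a constant mismatch far below the tolerance, we have not shown that the accuracy $C\bar\delta\Psi$ is optimal.

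\begin{thebibliography}{99}
\bibitem{wieland} P.~Wieland, R.~Sepulchre, and F.~Allg\"ower. An internal model principle is necessary and sufficient for linear output synchronization. \emph{Automatica}, 47, 2011.
\bibitem{montenbruck} J.~M. Montenbruck, M.~B\"urger, and F.~Allg\"ower. Practical synchronization with diffusive couplings. \emph{Automatica}, 53, 2015.
\bibitem{panteley} E.~Panteley and A.~Lor\'ia. Synchronization and dynamic consensus of heterogeneous networked systems. \emph{IEEE Trans. Autom. Control}, 62, 2017.
\bibitem{acf} A.~Ardelean, G.~Casadei, and P.~Frasca. Scalable practical synchronization of heterogeneous linear systems. arXiv:2611.12423, 2026.
\bibitem{youxie} K.~You and L.~Xie. Network topology and communication data rate for consensusability of discrete-time multi-agent systems. \emph{IEEE Trans. Autom. Control}, 56, 2011.
\bibitem{gu} G.~Gu, L.~Marinovici, and F.~L. Lewis. Consensusability of discrete-time dynamic multiagent systems. \emph{IEEE Trans. Autom. Control}, 57, 2012.
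\bibitem{bamieh} B.~Bamieh, M.~R. Jovanovi\'c, P.~Mitra, and S.~Patterson. Coherence in large-scale networks: Dimension-dependent limitations of local feedback. \emph{IEEE Trans. Autom. Control}, 57, 2012.
\bibitem{yi} J.-W. Yi, L.~Chai, and J.~Zhang. Average consensus by graph filtering: New approach, explicit convergence rate, and optimal design. \emph{IEEE Trans. Autom. Control}, 65, 2020.
\bibitem{nevanlinna} O.~Nevanlinna. \emph{Convergence of Iterations for Linear Equations}. Birkh\"auser, 1993.
\bibitem{lf} V.~I. Lebedev and S.~A. Finogenov. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. \emph{USSR Comput. Math. Math. Phys.}, 11, 1971.
\bibitem{agz} N.~Agarwal, S.~Goel, and C.~Zhang. Acceleration via fractal learning rate schedules. In \emph{Proc. ICML}, 2021. arXiv:2103.01338.
\bibitem{tsai} C.-E. Tsai, I.~Fatkhullin, L.~Zhang, and N.~He. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053, 2026.
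\bibitem{cp} M.~Crouzeix and C.~Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. \emph{SIAM J. Matrix Anal. Appl.}, 38, 2017.
\bibitem{ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{ssv} R.~L. Schilling, R.~Song, and Z.~Vondra\v{c}ek. \emph{Bernstein Functions: Theory and Applications}. De Gruyter, 2nd edition, 2012.
\bibitem{cerrillo} J.~Cerrillo and J.~Cao. Non-Markovian dynamical maps: Numerical processing of open quantum trajectories. \emph{Phys. Rev. Lett.}, 112, 2014.
\bibitem{tuna} S.~E. Tuna. Synchronizing linear systems via partial-state coupling. \emph{Automatica}, 44, 2008.
\end{thebibliography}

\end{document}
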